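\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\topic}[1]{\vspace{0.2cm}\noindent{\bf #1}}

\title{A Simple Approximation Scheme for the\\ Stochastic $k$-Center and $j$-Flat-Center Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic way to fit a shape to uncertain points is to minimize the expected distance from the shape to the farthest realized point. Huang and Li gave polynomial time approximation schemes in fixed dimension when the shape is a set of $k$ centers or a $j$-flat, under both existential and locational uncertainty. In this paper, we derive all four cases from one elementary argument of about a page. The algorithm places a grid around every possible location, at a scale inversely proportional to the probability of that location, and tries all shapes spanned by grid points. The analysis uses the triangle inequality and a basis of maximum volume. It needs no coresets, sampling or polynomial system solving. The resulting scheme is deterministic, and its running time is also polynomial in $1/\e$.
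\end{abstract}

\section{Introduction}

Facilities often have to be placed, and models fitted, when the data are known only through a probability distribution. The natural objective is then an average over exponentially many possible data sets. We consider two problems of this kind, in the form studied by Huang and Li~\cite{HL}, and give a short proof of their main results. We begin with the models and the problems.

\topic{Stochastic Geometry Models:}
An instance $\calP$ consists of $n$ independent random nodes in $\R^d$.
\begin{enumerate}
\item Existential uncertainty model: each node has one given location. It appears there with a given probability, and is absent otherwise.
\item Locational uncertainty model: each node always appears, at a location drawn from its own given distribution of finite support.
\end{enumerate}
A \emph{realization} $P\sim\calP$ is the random set of occupied locations. Let $\dist(s,F)$ be the Euclidean distance from a point $s$ to a set $F$, and put
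\[
\cost(F)=\E_{P\sim\calP}\Bigl[\max_{s\in P}\dist(s,F)\Bigr],
\]
where a maximum over the empty set is $0$.

\begin{definition}[Stochastic $k$-center]
Given $\calP$ and $k\ge1$, minimize $\cost(F)$ over all sets $F$ of $k$ points in $\R^d$.
\end{definition}

\begin{definition}[Stochastic $j$-flat-center]
Given $\calP$ and $0\le j\le d-1$, minimize $\cost(F)$ over all $j$-flats $F$, that is, all affine subspaces of $\R^d$ of dimension $j$.
\end{definition}

\subsection{Previous Results and Our Contributions}

A \emph{PTAS} finds a solution within a factor $1+\e$ of the optimum, in time polynomial in the input size for each fixed $\e>0$. It is an \emph{FPTAS} if the time is polynomial in $1/\e$ as well.

\topic{Stochastic $k$-Center:}
Munteanu, Sohler and Feldman~\cite{MSF} gave a randomized FPTAS for $k=1$ in fixed dimension. The first PTAS for all fixed $k$ and $d$ is \cite[Theorem 3]{HL}. Its proof groups the realizations by their additive coresets, computes the probability of each group, and shows by a sensitivity bound that a few groups suffice. In the locational model, it also invokes the approximation algorithm for the permanent. In the existential model, the running time is $n^{O(\e^{-(2d+2)}dk^5)}$.

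We know of two later routes to this result. Abbasi et al.~\cite{Abbasi} treat $k$-clustering under any efficiently computable monotone norm, which covers the norm $x\mapsto\E[\max_{s\in P}|x_s|]$. They use randomized branching guided by subgradients, and bound its depth through the $\e$-scatter dimension. Gelten, Monemizadeh, M\"uller and Munteanu~\cite{GMMM} obtain near-linear time. They separate dense clusters from sparse ones, and combine stochastic subgradient steps with $k$-median coresets. Both algorithms work in arbitrary dimension, which ours does not. Both are randomized, with time bounds exponential in $1/\e$. We prove the theorem of Huang and Li in the following stronger form.

\begin{theorem}\label{thm:kcenter}
For fixed $k$ and $d$, the stochastic $k$-center problem has a deterministic FPTAS in both uncertainty models.
\end{theorem}

\topic{Stochastic $j$-Flat-Center:}
A PTAS for fixed $d$ is \cite[Theorem 4]{HL}, and we are not aware of another proof. The argument linearizes the squared distance and splits the points along a convex body. It then handles the inner points by $\e$-kernels of sampled realizations, and the outer points by a $j$-flat-median coreset. Our proof of Theorem~\ref{thm:kcenter} covers this problem at the same time.

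\begin{theorem}\label{thm:flat}
For fixed $d$, the stochastic $j$-flat-center problem has a deterministic FPTAS in both uncertainty models.
\end{theorem}

Both theorems are special cases of Theorem~\ref{thm:main}, which allows a union of $k$ flats of dimension $j$. Sections~\ref{sec:pre} and~\ref{sec:main} contain the whole proof and rely on no outside results.

For one flat in the existential model, Huang and Li also state the near-linear time bound $O(n\log^{O(d)}n+\e^{-O(j^2d^3)}n)$. Appendix~\ref{app:fast} shows that one more lemma makes our algorithm near-linear too, with time $O(\e^{-d(j+1)}n\log n)$ in that model. The coresets of~\cite{HL} are of independent interest; we bypass them and do not reprove their existence.

\topic{Our techniques:}
The proofs in~\cite{HL} replace the objective by a small one that agrees with it up to $1\pm\e$. However, the true cost of any one solution is easy to compute. So it is enough to list polynomially many candidates, and for that we can afford estimates that lose polynomial factors.

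Suppose that there are $m$ possible locations, and that location $s$ is occupied with probability $w_s$. A solution of cost at most $U$ passes within distance $U/w_s$ of $s$. Moreover, an error of $\delta/w_s$ at every location $s$ adds at most $m\delta$ to the cost. The search radius and the permitted error both scale as $1/w_s$. Hence a grid of polynomial size around $s$ suffices, however small $w_s$ is. For $k$-center, we move each optimal center to the grid of the most probable location in its cluster. For a flat, this one location is replaced by at most $j+1$ locations that maximize a weighted volume. The same rounding, onto the locations themselves, supplies the estimate $U$.

\subsection{Other Related Work}

The tools we use are classical. A basis of maximum volume expresses all the other vectors with coefficients in $[-1,1]$. This goes back to Auerbach, and such a basis is called a barycentric spanner in~\cite{AK}. The argument closest to our Lemma~\ref{lm:main} is that of Chierichetti et al.~\cite[Lemma 2 and Theorem 3]{CGKLPW}. They divide the columns of an optimal rank-$r$ matrix by their residuals and take a basis of maximum volume, which yields an $(r+1)$-approximation for $\ell_p$ low-rank approximation. We use the same calculation, with probabilities as weights and grid points as targets.

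Flats determined by a few input points, or by guessed points near them, appear in deterministic flat fitting~\cite{HV,Pan,SV}. Following a coarse estimate by a grid is standard in clustering~\cite{AP,MSF}, and sharing the error equally among the items is familiar from the knapsack FPTAS~\cite{IK}. Our contribution is the observation that, with the scale $1/w_s$, these tools alone solve the stochastic problems.

For stochastic $k$-center in general metrics, see the bicriteria algorithm of Cormode and McGregor~\cite{CM} and the constant approximation of Guha and Munagala~\cite{GM}. Krivo\v{s}ija and Munteanu~\cite{KM} treat $k=1$ in high dimension.

\section{Preliminaries}\label{sec:pre}

Throughout, $d$, $k$ and $j$ are constants and $0<\e\le1$. Running times count operations on real numbers, including square roots. Bit complexity is discussed at the end of Section~\ref{sec:main}.

\paragraph{Locations and weights}
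We treat the two models together. Node $i$ appears at $s$ with probability $p_{i,s}$, and is absent with probability $1-\sum_s p_{i,s}$. Let $N$ be the number of nonzero values $p_{i,s}$. Let $S$ be the set of locations $s$ whose \emph{weight}
\[
w_s=\Pr[s\in P]=1-\prod_i(1-p_{i,s})
\]
is positive. We assume that $S\neq\emptyset$, and write $m=|S|\le N$.

\paragraph{Shapes}
A \emph{shape} is a nonempty union of at most $k$ flats, each of dimension at most $j$. Enlarging a set never increases its cost. So minimizing the cost over shapes is the $k$-center problem when $j=0$, and the $j$-flat-center problem when $k=1$.

For a finite set $G\subset\R^d$, let $\calF(G)$ be the family of shapes in which every flat is the affine hull of at most $j+1$ points of $G$. We can list $\calF(G)$ by running through $|G|^{k(j+1)}$ tuples of points.

\paragraph{The cost function}
The following lemma is well known (see~\cite{HL} or \cite[Lemma 2.2]{GMMM}).

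\begin{lemma}\label{lm:eval}
The cost of a given shape $F$ can be computed in $O(N\log N)$ time.
\end{lemma}

\begin{proof}
Sort $S$ as $s_1,\dots,s_m$ by nonincreasing distance to $F$. The probability that $P$ misses $s_1,\dots,s_l$ is $Q_l=\prod_i(1-\sum_{h\le l}p_{i,s_h})$. Thus $s_l$ is the first occupied location with probability $Q_{l-1}-Q_l$, and $\cost(F)=\sum_l(Q_{l-1}-Q_l)\,\dist(s_l,F)$. As $l$ grows, each nonzero $p_{i,s}$ changes one factor of the product once, and we can stop when the product reaches $0$. So all the $Q_l$ take $O(N)$ operations.
\end{proof}

Apart from evaluating the cost, we use only the following two properties of it.

\begin{lemma}\label{lm:two}
Let $F$ and $F'$ be shapes, and let $\pi(s)$ denote a point of $F$ closest to $s$. Then
\begin{enumerate}
\item[P1.] $w_s\|s-\pi(s)\|\le\cost(F)$ for every $s\in S$;
\item[P2.] $\cost(F')\le\cost(F)+m\cdot\max_{s\in S}w_s\,\dist(\pi(s),F')$.
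\end{enumerate}
\end{lemma}

\begin{proof}
With probability $w_s$ we have $s\in P$, and then the maximum distance to $F$ is at least $\|s-\pi(s)\|$. This gives P1. Since $\dist(s,F')\le\dist(s,F)+\dist(\pi(s),F')$, we have
\begin{equation}\label{eq:triangle}
\cost(F')\le\cost(F)+\E\Bigl[\max_{s\in P}\dist(\pi(s),F')\Bigr].
\end{equation}
Replacing the maximum by a sum bounds the last term by $\sum_{s\in S}w_s\,\dist(\pi(s),F')$. This gives P2.
\end{proof}

\section{Stochastic Minimum $k$-Center and $j$-Flat-Center}\label{sec:main}

In this section, we show how to round an arbitrary shape to one in $\calF(G)$. We then apply the rounding twice: first to estimate the optimum, and then to approximate it.

\begin{lemma}[main lemma]\label{lm:main}
Let $F$ be a shape, and let $\pi(s)$ denote a point of $F$ closest to $s$. Suppose that a finite set $G$ satisfies $w_s\,\dist(\pi(s),G)\le\delta$ for all $s\in S$. Then some $F'\in\calF(G)$ has
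\[
\cost(F')\le\cost(F)+(j+1)m\delta .
\]
\end{lemma}

\begin{proof}
For each $s\in S$, choose $g_s\in G$ with $w_s\|\pi(s)-g_s\|\le\delta$. Consider a flat $\Lambda$ of $F$ for which $S_\Lambda=\{s\in S\mid\pi(s)\in\Lambda\}$ is nonempty. The vectors
\[
v_s=w_s\cdot(1,\pi(s))\in\R^{d+1},\qquad s\in S_\Lambda,
\]
span a space of dimension at most $j+1$. Among the bases of this space that consist of such vectors, choose one, $\{v_a\}_{a\in B}$, whose parallelepiped has the largest volume. Let $\Lambda'$ be the affine hull of $\{g_a\}_{a\in B}$.

Fix $s\in S_\Lambda$ and write $v_s=\sum_{a\in B}\lambda_av_a$. Replacing $v_a$ by $v_s$ multiplies the volume by $|\lambda_a|$, so $|\lambda_a|\le1$. Reading off the first coordinate and the remaining ones, we get
\[
w_s=\sum_{a\in B}\lambda_aw_a
\qquad\text{and}\qquad
w_s\pi(s)=\sum_{a\in B}\lambda_aw_a\pi(a).
\]
By the first equation, the point $y=\sum_{a\in B}(\lambda_aw_a/w_s)\,g_a$ lies in $\Lambda'$. By the second,
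\[
w_s\|\pi(s)-y\|=\Bigl\|\sum_{a\in B}\lambda_aw_a\bigl(\pi(a)-g_a\bigr)\Bigr\|\le(j+1)\delta .
\]
Let $F'\in\calF(G)$ be the union of the flats $\Lambda'$. Every $s\in S$ belongs to some $S_\Lambda$, so $w_s\,\dist(\pi(s),F')\le(j+1)\delta$ for all $s\in S$. Now apply P2.
\end{proof}

\begin{algorithm}[ht]
\caption{Fitting a shape to stochastic points}\label{alg:main}
Let $c=1+(j+1)m$ and $L=\lceil dc^2/\e\rceil$.\\
Compute $U=\min\{\cost(F)\mid F\in\calF(S)\}$.\\
Let $G=\bigl\{s+\frac{U}{Lw_s}\,z\ \big|\ s\in S,\ z\in\{-L,\dots,L\}^d\bigr\}$.\\
Output a shape of minimum cost in $\calF(G)$.
\end{algorithm}

\begin{theorem}\label{thm:main}
In either uncertainty model, the output of Algorithm~\ref{alg:main} has cost at most $(1+\e)\cost(F)$ for every shape $F$. The running time is $O\bigl((m^{2d+1}\e^{-d})^{k(j+1)}N\log N\bigr)$.
\end{theorem}

\begin{proof}
Fix a shape $F$, and let $\pi(s)$ be as above.

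\topic{Step 1: Rounding to the input locations.}
By P1, Lemma~\ref{lm:main} applies with $S$ in the role of $G$ and with $\delta=\cost(F)$. Hence $U\le c\cdot\cost(F)$.

\topic{Step 2: Rounding to the grids.}
Since $S\subseteq G$, the output has cost at most $U$. So we may assume that $\cost(F)<U$. Then P1 gives $\|\pi(s)-s\|\le U/w_s$, so $\pi(s)$ lies in the cube covered by the grid around $s$. Rounding each coordinate shows that $w_s\,\dist(\pi(s),G)\le dU/L$. By Lemma~\ref{lm:main} and Step 1, some $F'\in\calF(G)$ satisfies
\[
\cost(F')-\cost(F)\le c\cdot\frac{dU}{L}\le\frac{dc^2}{L}\cost(F)\le\e\cdot\cost(F).
\]

Finally, $|S|\le|G|\le m(2L+1)^d=O(m^{2d+1}\e^{-d})$. The algorithm evaluates at most $2|G|^{k(j+1)}$ shapes, so the time bound follows from Lemma~\ref{lm:eval}.
\end{proof}

Taking $j=0$ proves Theorem~\ref{thm:kcenter}, and taking $k=1$ proves Theorem~\ref{thm:flat}.

\topic{Bit complexity.}
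For rational input, there is no need to compare sums of square roots exactly. The cost of a shape spanned by rational points is a sum of $m$ terms $q\sqrt r$, where $q,r\ge0$ are rationals of polynomial length. So we can compute a rational number in $[\cost(F),(1+\e)\cost(F)]$ in polynomial time. Use these numbers in lines 2 and 4; then $U$ and $G$ are rational. The value $U$ is still at least the cost of some shape in $\calF(S)$, and Step 1 gives $U\le2c\cdot\cost(F)$. The ratio becomes at most $(1+\e)(1+2\e)\le1+5\e$, and it remains to rescale $\e$.

\appendix

\section{Near-Linear Time for Stochastic Minimum $j$-Flat-Center}\label{app:fast}

This appendix is not needed for Theorems~\ref{thm:kcenter} and~\ref{thm:flat}. We show that when $k=1$, grids around only $d+1$ points suffice.

We may assume that the affine hull $H$ of $S$ is $\R^d$. Indeed, orthogonal projection onto $H$ fixes $S$, does not increase distances, and maps a flat to a flat of no larger dimension. So we can work inside $H$, and simply output $H$ if $\dim H\le j$.

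The next lemma uses expected extreme points, as in Huang, Li, Phillips and Wang~\cite{HLPW}. The directions are chosen greedily, in the manner of Barequet and Har-Peled~\cite{BH}.

\begin{lemma}\label{lm:proxy}
Let $C=(d+1)2^{d+2}$. In $O(N\log N)$ time, we can find distinct points $t_0,\dots,t_d\in\R^d$ and weights $\omega_0,\dots,\omega_d>0$ such that every affine map $A:\R^d\to\R^d$ satisfies
\[
\max_l\omega_l\|A(t_l)\|\ \le\ \E\Bigl[\max_{s\in P}\|A(s)\|\Bigr]\ \le\ C\cdot\max_l\omega_l\|A(t_l)\|.
\]
\end{lemma}

\begin{proof}
Write $\hat x=(1,x)$. For $u\in\R^{d+1}$, sort $S$ by nonincreasing $\ip{u}{\hat s}$. Let $X_u=\hat s$ if $s$ is the first occupied location and $\ip{u}{\hat s}>0$, and let $X_u=0$ if there is no such $s$. Put $v(u)=\E[X_u]$ and $h(u)=\ip{u}{v(u)}$. The probabilities in the proof of Lemma~\ref{lm:eval} give $v(u)$ in $O(N\log N)$ time. The vector $X_u$ maximizes $\ip{u}{\cdot}$ over $\{0\}\cup\{\hat s\mid s\in P\}$. Hence, for all $u$ and $u'$,
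\begin{equation}\label{eq:support}
-h(-u)\le\ip{u}{v(u')}\le h(u)
\qquad\text{and}\qquad
\E\Bigl[\max_{s\in P}|\ip{u}{\hat s}|\Bigr]\le h(u)+h(-u).
\end{equation}
The last expectation is positive for $u\ne0$, because the vectors $\hat s$ span $\R^{d+1}$.

For $i=0,\dots,d$ in turn, choose $u_i\neq0$ orthogonal to $v_0,\dots,v_{i-1}$. Rescale it, changing its sign if necessary, so that $h(-u_i)\le h(u_i)=1$. Then set $v_i=v(u_i)$. The matrix $(\ip{u_i}{v_l})_{i,l}$ is upper triangular with unit diagonal, and by~\eqref{eq:support} its entries lie in $[-1,1]$. In particular, $v_0,\dots,v_d$ is a basis. The first coordinate of $v_l$ is $\omega_l:=\Pr[X_{u_l}\ne0]>0$, so we can define $t_l$ by $v_l=\omega_l\hat t_l$.

Let $\hat A$ be the linear map with $\hat A\hat x=A(x)$ for all $x$. The first inequality of the lemma holds because
\[
\omega_l\|A(t_l)\|=\|\hat Av_l\|\le\E\bigl[\|\hat AX_{u_l}\|\bigr]\le\E\Bigl[\max_{s\in P}\|A(s)\|\Bigr].
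\]
For the second, fix $s\in S$, write $\hat s=\sum_l\lambda_lv_l$, and let $b(s)=\max_i|\ip{u_i}{\hat s}|$. Taking the inner product with $u_i$ gives $|\lambda_i|\le b(s)+\sum_{l>i}|\lambda_l|$. By downward induction, $|\lambda_i|\le2^{d-i}b(s)$. Therefore
\[
\|A(s)\|=\Bigl\|\sum_l\lambda_l\omega_lA(t_l)\Bigr\|\le2^{d+1}b(s)\cdot\max_l\omega_l\|A(t_l)\|.
\]
Finally, $\E[\max_{s\in P}b(s)]\le\sum_i(h(u_i)+h(-u_i))\le2(d+1)$ by~\eqref{eq:support}.
\end{proof}

\begin{corollary}
For fixed $d$ and in either uncertainty model, a $(1+\e)$-approximate stochastic $j$-flat-center can be found deterministically in $O(\e^{-d(j+1)}N\log N)$ time.
\end{corollary}

\begin{proof}
For flats $F$ and $F'$, the closest point maps $\pi$ and $\pi'$ are affine. Apply the first inequality of Lemma~\ref{lm:proxy} to $A(x)=x-\pi(x)$. Apply the second to $A(x)=\pi(x)-\pi'(\pi(x))$, and combine it with~\eqref{eq:triangle}. We obtain
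\[
\omega_l\|t_l-\pi(t_l)\|\le\cost(F)
\qquad\text{and}\qquad
\cost(F')\le\cost(F)+C\cdot\max_l\omega_l\,\dist(\pi(t_l),F').
\]
These are P1 and P2 for the same cost function, with the weighted points $(t_l,\omega_l)$ in place of $(s,w_s)$ and with $C$ in place of the factor $m$. Lemma~\ref{lm:main} and Steps 1 and 2 use nothing else. So Algorithm~\ref{alg:main} remains correct after these replacements, with all costs still evaluated on $\calP$. Now $L=O(1/\e)$ and $|G|=O(\e^{-d})$, so only $O(\e^{-d(j+1)})$ flats are evaluated.
\end{proof}

\end{document}
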